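\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\bh}{\boldsymbol{h}}

\begin{document}

\title{Three's a Crowd:\\ When Stochastic Policies in DecPOMDPs\\ Can Be Counted}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{When Stochastic Policies in DecPOMDPs Can Be Counted}
\institute{}
\maketitle

\begin{abstract}
Decentralised partially observable Markov decision processes (DecPOMDPs) with indistinguishable agents can be solved in time polynomial in the number $N$ of agents by counting how many agents follow each of $J$ deterministic policies.
Under budgets, under worst-case objectives, or without memory, however, agents may have to randomise, which leaves a continuum of policies to count.
In this paper, we ask how many different stochastic policies an optimal team needs.
With $c$ budgets, $c+1$ reward scenarios, or memoryless agents in $c+1$ states, the worst-case answer is $\Theta(J)$, $\Theta(J^2)$, and $\Theta(J^3)$ for $c=0,1,2$, however large $N$ is, and exact planning stays polynomial in $N$.
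At $c=3$, counting breaks down.
Already with three actions, all $N$ agents may need different policies, and planning is NP-hard with all dimensions of the model except $N$ fixed.
Further, we obtain that exact threat values in anonymous games can be computed in polynomial time for three strategies and are NP-hard for four.
\end{abstract}

\section{Introduction}
In a large team of identical agents, what matters is usually how many agents take an action and not which ones do.
Braun et al.\ \cite{braun} build this symmetry into decentralised partially observable Markov decision processes (DecPOMDPs) by grouping indistinguishable agents into partitions.
Karabulut and Braun \cite{kb} show that the resulting models are tractable in the number $N$ of agents.
All agents of a partition choose from the same finite list of policies, so a histogram over that list describes the joint policy.

The list is finite because the policies are deterministic.
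Yet, optimal behaviour can require randomisation if a team has to respect budgets in expectation \cite{altman}, if it is judged by the worst of several reward functions \cite{stengel}, or if its agents have no memory \cite{singh}.
Stochastic policies are known to be hard to optimise.
Vlassis et al.\ \cite{vlassis} prove NP-hardness for a single memoryless agent, and Borgs et al.\ \cite{borgs} for the worst-case objective of a team of two.
Both results let the number of actions grow.
For a fixed number of reward functions, Hansen et al.\ \cite{hansen} give an exact algorithm that enumerates small supports, but it has the number of agents in the exponent.
None of this tells us whether policy counting survives randomisation.
It does if an optimal team needs only a bounded number of \emph{different} stochastic policies.

Results of that kind exist for agents with two choices.
Hoeffding \cite{hoeffding} shows that, among sums of independent Bernoulli trials with a given mean, any expectation is maximised with at most three different success probabilities.
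The work of Riener and Schabert \cite{riener} on real-rooted polynomials covers several arbitrary linear constraints.
For more choices, G\"orlach et al.\ \cite{goerlach} bound the number of different rows at a minimiser of a multisymmetric polynomial in terms of its degree, but utilities have degree up to $N$.
Diakonikolas et al.\ \cite{dks} show that few different multinomial trials suffice \emph{approximately}, and they give an approximation scheme for threat values in anonymous games.
Nash equilibria of such games are hard to compute \cite{cdo}, even with two strategies \cite{liu}.
There, every player has a payoff function of its own, whereas our agents share a constant number of functions.

This paper determines when stochastic policies can be counted exactly.
Let $J$ be the number of deterministic policies of an agent, and let there be $c$ budgets, $c+1$ reward functions, or, for memoryless agents, $c+1$ states.
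We contribute
(i)~an extension of Hoeffding's theorem to any number of choices under two arbitrary constraints, by which $O(J^{c+1})$ policies per partition suffice for $c\le 2$,
(ii)~an exact algorithm that is polynomial in $N$ in these cases, together with a matching lower bound on the number of policies, and
(iii)~a proof that, for $c=J=3$, every agent may need its own policy and planning is NP-hard.
Since $J\le2$ is tractable for every fixed $c$, all pairs $(J,c)$ are classified.

We first recall policy-counted DecPOMDPs and define the three settings.
We then treat the cases in which counting works, followed by those in which it fails, and conclude.
The appendix contains all proofs and an example.

\section{Preliminaries}
This section recalls the model of \cite{kb} and adds stochastic policies to it.
We write $\Delta(\varPi)$ for the distributions on a finite set $\varPi$ and $\|\cdot\|$ for the Euclidean norm.

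\subsection{Policy-Counted DecPOMDPs}
\begin{definition}[\cite{kb}]
A \emph{policy-counted DecPOMDP} consists of
\begin{itemize}
\item $N$ agents, split into partitions $\mathfrak I_1,\dots,\mathfrak I_K$ of sizes $n_1,\dots,n_K$,
\item a finite set of states with a prior $b$,
\item finite sets $A_k$ of actions and $O_k$ of observations for each partition,
\item a transition function $T(s'\mid s,\bh^a)$ and a reward function $R(s,\bh^a)$, where $\bh^a$ holds one histogram of actions per partition, and
\item a sensor function $\varOmega(\bh^o\mid s)$, giving the probability of each single joint observation with histograms $\bh^o$.
\end{itemize}
\end{definition}
As input to an algorithm, the functions are tables of rationals in binary, and $N$ is given in unary.

For a horizon $\tau$, the agents of $\mathfrak I_k$ share a finite set $\varPi_k$ of policy trees, their \emph{representative policies}.
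A \emph{joint counted policy} $\bh$ holds one histogram over $\varPi_k$ per partition.
We use two facts from \cite[Thms.~4 and 5]{kb}.
The expected total reward of a deterministic joint policy depends only on $\bh$.
For fixed $K$, $A_k$, $O_k$, and $\tau$, there are polynomially many $\bh$, and each can be evaluated in polynomial time.

\subsection{Stochastic Policies}
A \emph{stochastic policy} of an agent $i\in\mathfrak I_k$ is a distribution $u_i\in\Delta(\varPi_k)$, and $u=(u_1,\dots,u_N)$ is a joint policy.
Agents sample privately and independently.
Throughout, $J=\max_k|\varPi_k|$.

\begin{definition}\label{def:settings}
For $c\ge0$, a \emph{planning problem of index $c$} asks for a feasible joint policy of maximum utility $U(u)$ in one of three settings.
\begin{itemize}
\item[(B)] \emph{Budgets.}
There are $c$ cost functions of the same form as $R$, each with a budget.
Each agent samples a policy tree once.
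A joint policy is feasible if all expected total costs are within budget, and $U$ is the expected total reward.
\item[(W)] \emph{Worst case.}
There are $c+1$ reward functions.
Each agent samples a policy tree once, and $U$ is the least of the $c+1$ expected total rewards.
\item[(M)] \emph{Memoryless agents.}
There are $c+1$ states, the horizon is infinite, and $\gamma\in(0,1)$ is a fixed rational.
Here, $\varPi_k$ is the set of maps $O_k\to A_k$.
In every step, including the first, each agent receives an observation and applies a freshly sampled map to it.
The utility is $(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR(s^t,\bh^{a,t})$.
\end{itemize}
In (W) and (M), every joint policy is feasible.
\end{definition}
The policies in (M) are exactly the stationary memoryless stochastic policies.
The problem solved in \cite{kb} is (B) with $c=0$.

As an example of (B), let each agent either send a signal or wait.
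The reward is $1$ if someone sends, each signal costs $1$, and the budget is $1/2$.
The only feasible deterministic joint policy earns $0$, while a single agent that tosses a fair coin earns $1/2$.

Private sampling matters.
With a coin shared by all agents, (B) and (W) become linear programmes over the joint counted policies.
In (M), a shared coin tossed at the start only averages utilities and therefore gains nothing.

\section{Two's Company: Counting Stochastic Policies}
We first isolate the optimisation problem behind all three settings and bound the number of policies it requires.
We then derive tractability and show that the bound has the right order.

\subsection{Counted Functions}
\begin{definition}
A real function $f$ of the joint policy is \emph{counted} if it is affine in each $u_i$ and invariant under permuting the agents of a partition.
\end{definition}
Let $\Phi_u(\bh)$ be the probability that sampling from $u$ yields $\bh$.
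Expanding $f$ in one agent after the other shows that the counted functions are exactly those of the form
\[
f(u)=\sum\nolimits_{\bh}F(\bh)\,\Phi_u(\bh),
\]
where the \emph{table} $F$ lists the values of $f$ at deterministic joint policies.
Put
\[
D(J,c)=J+c\binom J2+\mathbf 1_{c=2}\binom J3 .
\]

\begin{theorem}\label{thm:core}
Let $c\le2$ or $J\le2$.
Let $f,g_1,\dots,g_c$ be counted functions such that $g=(g_1,\dots,g_c)$ has a zero.
Then the maximum of $f$ subject to $g=0$ is attained by a joint policy with at most $D(J,c)$ different policies in each partition.
\end{theorem}
The proof, given in App.~\ref{app:core}, perturbs the problem so that it has finitely many maximisers and then groups agents by the support of their policies.
As in \cite{hansen}, no support has more than $c+1$ elements.
By the argument of \cite{riener}, a support of size two carries at most $c$ different policies.
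The new step is that a support of size $c+1$ carries only one.
If two agents use different policies on it, then one can move towards the other while the other repairs all $c$ constraints, and symmetry makes this move free.
The sizes $1$, $2$, and $c+1$ are all possible sizes as long as $c\le2$.

\subsection{Tractability Results}
\begin{theorem}\label{thm:few}
If $c\le2$ or $J\le2$, every feasible planning problem of index $c$ has an optimal joint policy with at most $D(J,c)$ different policies in each partition.
\end{theorem}
App.~\ref{app:few} derives this from Thm.~\ref{thm:core} by holding the costs, the differences between the rewards, or the discounted state frequencies at their optimal values.
No assumption on the tables is needed, and observations may be correlated.

A solution is therefore again a histogram.
The difference to the deterministic case is that its $D(J,c)$ representative policies have to be computed along with the counts.

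\begin{theorem}\label{thm:alg}
Fix $K$, $c$, the action and observation sets, and, in (B) and (W), the horizon.
If $c\le2$ or $J\le2$, then one can decide feasibility and compute an optimal joint policy and its utility, exactly as real algebraic numbers, in polynomial time.
\end{theorem}
The algorithm in App.~\ref{app:alg} enumerates the counts and solves a polynomial optimisation problem in a constant number of variables for each choice.

For lower bounds, we go the other way and turn counted functions into planning problems.
Call a problem \emph{simple} if it has one partition and one observation and, in (B) and (W), one state and horizon one.
Its representative policies are just its $J$ actions.

\begin{lemma}\label{lem:embed}
Let $f,g_1,\dots,g_c$ be counted functions for one partition, given by rational tables, and let $\lambda>0$ be rational.
In each setting, one can construct in polynomial time a simple problem of index $c$ such that
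\begin{enumerate}
\item every $u$ with $g(u)=0$ is feasible and has $U(u)=f(u)$, and
\item every feasible $u$ has $U(u)\le f(u)-\lambda\|g(u)\|^2$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $J\ge c+1$ and $N\ge J^{c+1}$.
In each setting, there is a simple problem of index $c$ with $J$ actions and $N$ agents in which every optimal joint policy contains at least $\lfloor J/(c+1)\rfloor^{c+1}$ different policies.
\end{theorem}
The proofs are in Apps.~\ref{app:embed} and \ref{app:lower}.
For $c\le2$, the worst-case number of policies per partition is thus $\Theta(J^{c+1})$.

\section{Three's a Crowd: A Policy for Every Agent}
After $J$, $J^2$, and $J^3$, one might expect $J^4$ policies to suffice for $c=3$.
However, supports of size three now escape the argument above.
We show that three constraints can confine the policies on such a support to a parabola, and then that this rules out any bound independent of $N$.

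\subsection{Agents on a Parabola}\label{sec:parabola}
Consider one partition with the actions $-1,0,1$.
If agent $i$ draws the action $a$ from $u_i$, let $x_i=\mathbb E[a]$ and $y_i=\mathbb E[2a^2-1]$.
Both lie in $[-1,1]$, and they are affine coordinates of the policy:
\begin{equation}\label{eq:coord}
u_i=\Bigl(\frac{1+y_i}{4}-\frac{x_i}{2},\ \frac{1-y_i}{2},\ \frac{1+y_i}{4}+\frac{x_i}{2}\Bigr).
\end{equation}
Every point of the parabola $y_i=x_i^2$ with $|x_i|\le1$ is a valid policy.
Define
\[
Q_x(\xi)=\prod_{i=1}^N(\xi-x_i),\qquad
P_u(\xi,\eta)=\prod_{i=1}^N\bigl(\xi\eta-x_i(\xi+\eta)+y_i\bigr).
\]
The coefficients of $P_u$ are counted functions, and on the parabola $P_u(\xi,\eta)=Q_x(\xi)Q_x(\eta)$.
Hence, a counted function can express any \emph{quadratic} form in the coefficients of $Q_x$ there.
Along a line of policies, it can only express linear ones.

\begin{lemma}\label{lem:parabola}
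Let $\mu\in[0,N]$ and $\varepsilon>0$ be rational, let $\Lambda_1,\dots,\Lambda_p$ be rational linear functionals on the polynomials of degree at most $N$, and put $E(x)=\sum_l\Lambda_l(Q_x)^2$.
One can compute in polynomial time a rational $\lambda>0$ and the tables of counted functions $f,g_1,g_2,g_3$ such that
\begin{enumerate}
\item if $y_i=x_i^2$ for all $i$, $\sum_ix_i=0$, and $\sum_ix_i^2=\mu$, then $g(u)=0$ and $f(u)=-E(x)$, and
\item every $u$ satisfies $f(u)-\lambda\|g(u)\|^2\le-E(x)+\varepsilon$.
\end{enumerate}
\end{lemma}
The obstacle is that the natural penalty $\sum_i(y_i-x_i^2)^2$ is not counted, as it is not affine in $u_i$.
App.~\ref{app:parabola} shows that it agrees with a counted function once $\sum_ix_i$, $\sum_iy_i$, and $\sum_{i\ne j}x_ix_j$ take prescribed values.
These are the three constraints.

\subsection{Intractability Results}
\begin{theorem}\label{thm:distinct}
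Let $c\ge3$, $J\ge3$, and $N\ge1$.
In each setting, there is a feasible simple problem of index $c$ with $J$ actions and $N$ agents in which every optimal joint policy consists of $N$ different policies.
\end{theorem}
The proof in App.~\ref{app:distinct} lets $E$ measure how far $Q_x$ is from vanishing at $N$ prescribed points.
So there is nothing left to count, although the agents are fully indistinguishable.
Unless $\mathrm P=\mathrm{NP}$, no other encoding restores tractability.

\begin{theorem}\label{thm:hard}
Fix $c\ge3$ and $J\ge3$.
In each setting, it is NP-hard to decide whether a simple problem of index $c$ with $J$ actions has a feasible joint policy whose utility is at least a given rational.
\end{theorem}
App.~\ref{app:hard} reduces from \textsc{Partition}.
The function $E$ keeps $Q_x$ close to a polynomial with double roots.
Near each of them, $Q_x$ looks like $z^2-2\alpha z+1$ after rescaling.
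Its roots $x_i$ are real, which forces $|\alpha|\ge1$ up to a small error and thereby encodes the choice of a sign.

In particular, memoryless agents are tractable in $N$ with three states and intractable with four.
Setting (W) also has a consequence outside planning.
In an \emph{anonymous game}, the players share $J$ strategies, and each payoff is given by a table indexed by the player's own strategy and the histogram of the others.
The \emph{threat value} of a player is the lowest best-response payoff that the others can enforce with independent mixed strategies.
After negating the payoffs, computing it is precisely a simple problem in (W) with $c=J-1$.
Theorems~\ref{thm:alg} and \ref{thm:hard} yield the following.

\begin{corollary}
Threat values in anonymous games with $J$ strategies can be computed exactly in polynomial time for $J\le3$.
Comparing them with a given rational is NP-hard for every fixed $J\ge4$.
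\end{corollary}

\section{Conclusion}
This paper locates the point at which policy counting stops working for stochastic policies.
With at most two budgets, three reward functions, or three states for memoryless agents, the number of different policies needed is bounded independently of $N$, and exact planning is polynomial in $N$.
With one more budget, reward function, or state, every agent may need its own policy, and planning is NP-hard.

The hard instances use numbers with polynomially many bits, so they do not conflict with approximation schemes such as that of \cite{dks}.
The exponent of our algorithm is large, and the constants in $\Theta(J^{c+1})$ remain open for $c=1,2$.
Another open direction concerns stochastic controllers with internal memory, to which our reduction to counted functions does not apply.

\appendix
\section{Full Proofs}

\subsection{Full Proof of Theorem \ref{thm:core}}\label{app:core}
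\begin{proof}
\emph{Perturbation.}
The distribution $\Phi_u$ has the generating polynomial
\begin{equation}\label{eq:gen}
\prod_{k=1}^K\prod_{i\in\mathfrak I_k}\sum_{\pi\in\varPi_k}u_i(\pi)\,z_{k,\pi}.
\end{equation}
Its factors are linear forms whose coefficients sum to one.
By unique factorisation, $\Phi_u$ determines $u$ up to permutations within partitions.

Let $F$ be the table of $f$ and fix an integer $m\ge1$.
The function
\[
V(F')=\max_u\bigl(\langle F',\Phi_u\rangle-m\|g(u)\|^2\bigr)
\]
is finite and convex on the space of all tables, so it is differentiable on a dense set.
Choose a point $F_m$ of differentiability with $\|F_m-F\|_\infty\le1/m$.
Let $f_m$ be its counted function and $\Psi=f_m-m\|g\|^2$.
For each maximiser $u$ of $\Psi$, the vector $\Phi_u$ is a subgradient of $V$ at $F_m$ and hence equals the gradient.
Therefore, $\Psi$ has finitely many maximisers.

Fix a maximiser $u$ and define the counted function $L(v)=f_m(v)-2m\langle g(u),g(v)\rangle$.
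Then
\begin{equation}\label{eq:lag}
\Psi(v)-\Psi(u)=L(v)-L(u)-m\|g(v)-g(u)\|^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:finite}
\text{only finitely many joint policies $v$ have $L(v)=L(u)$ and $g(v)=g(u)$.}
\end{equation}
In the next three steps, agents that are not mentioned keep their policies from $u$.

\emph{One agent.}
Let $\varTheta$ be the support of $u_i$, and let $e\ne0$ be a vector supported on $\varTheta$ whose entries sum to zero.
Then $u_i+te$ is a policy for all small $|t|$.
Along this line, $L$ and $g$ are affine in $t$, and \eqref{eq:lag} is at most zero for both signs of $t$.
So the slope of $L$ is zero, and by \eqref{eq:finite}, the slope of $g$ is not.
Thus, as functions of the policy of agent $i$ on $\Delta(\varTheta)$, $L$ is constant and $g$ is injective.
It follows that $|\varTheta|\le c+1$.

\emph{Supports of size $c+1$.}
Suppose that two agents $i,j$ of one partition have policies $u_i\ne u_j$ with the same support $\varTheta$ of size $c+1$.
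Write $L(v,w)$ and $g(v,w)$ for the values when $i$ uses $v$ and $j$ uses $w$.
The previous step gives $L(v,u_j)=L(u)$ and $L(u_i,v)=L(u)$ for all $v\in\Delta(\varTheta)$.
By symmetry, also $L(v,u_i)=L(u)$.
With $w_t=(1-t)u_j+tu_i$, affinity in the second argument yields
\[
L(v,w_t)=L(u)\qquad\text{for all }v\in\Delta(\varTheta),\ t\in[0,1].
\]
The map $v\mapsto g(v,w_0)$ is an affine injection from the $c$-dimensional affine hull of $\Delta(\varTheta)$ to $\mathbb R^c$, and hence a bijection.
For small $t$, the linear system $g(v,w_t)=g(u)$ therefore has a unique solution $v_t$ in that hull, and $v_t\to u_i$ as $t\to0$.
Since $u_i$ lies in the relative interior of $\Delta(\varTheta)$, the vector $v_t$ is a policy for small $t$.
The pairs $(v_t,w_t)$ are distinct, contradicting \eqref{eq:finite}.
So each support of size $c+1$ carries at most one policy per partition.

\emph{Supports of size two.}
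Suppose that $c+1$ agents of one partition have the support $\{\pi,\pi'\}$ and choose $\pi$ with distinct probabilities $p_1,\dots,p_{c+1}\in(0,1)$.
A counted function is symmetric and multi-affine in these probabilities, so it is affine in their elementary symmetric polynomials $e_1,\dots,e_{c+1}$.
The Jacobian determinant of $p\mapsto e$ is, up to sign, a non-zero Vandermonde determinant.
The $e_l$ are thus local coordinates.
By the step for one agent, $L$ has gradient zero in $p$, hence in $e$, so it is constant.
The affine map $g\colon\mathbb R^{c+1}\to\mathbb R^c$ is constant along a line through the current $e$.
This contradicts \eqref{eq:finite}.
So each support of size two carries at most $c$ different policies per partition.

\emph{Limit.}
If $c\le2$ or $J\le2$, every support has size $1$, $2$, or $c+1$.
Counting the supports shows that the maximiser, now denoted by $u^m$, has at most $D(J,c)$ different policies per partition.
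For every $u^*$ with $g(u^*)=0$,
\[
f(u^m)-m\|g(u^m)\|^2\ge f(u^*)-2/m .
\]
As $f$ is bounded, $g(u^m)\to0$.
By compactness, the sequence $(u^m)$ has an accumulation point.
It satisfies $g=0$ and $f\ge f(u^*)$, so it is optimal.
Having at most $D(J,c)$ different policies per partition is a closed condition, which completes the proof.
\qed
\end{proof}

\subsection{Full Proof of Theorem \ref{thm:few}}\label{app:few}
\begin{proof}
The feasible set is compact and $U$ is continuous, so there is an optimal $u^*$.
By Thm.~\ref{thm:core}, it suffices to find counted functions $f,g_1,\dots,g_c$ with $g(u^*)=0$ such that every $u$ with $g(u)=0$ is feasible and has $U(u)=f(u)$.

\emph{Setting (B).}
Take $f=U$ and $g_r(u)=C_r(u)-C_r(u^*)$, where $C_r$ is the $r$-th expected total cost.

\emph{Setting (W).}
Number the expected total rewards $U_0,\dots,U_c$ such that $U_0$ is least at $u^*$.
Take $f=U_0$ and $g_r(u)=(U_r-U_0)(u)-(U_r-U_0)(u^*)$.

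\emph{Setting (M).}
Under $u$, the states $0,\dots,c$ form a Markov chain.
Its transition probabilities $T_u(s'\mid s)$ and expected rewards $R_u(s)$ are counted functions of $u$, because each agent samples once per step and the model is symmetric.
We have $U(u)=\sum_sd_u(s)R_u(s)$, where the distribution $d_u$ is the unique solution of
\begin{equation}\label{eq:flow}
d(s')=(1-\gamma)b(s')+\gamma\sum\nolimits_sd(s)\,T_u(s'\mid s),\qquad s'=0,\dots,c.
\end{equation}
Fix $d=d_{u^*}$ and let $g_{s'}(u)$ be the difference between the two sides of \eqref{eq:flow}.
These $c+1$ functions are counted and sum to zero.
Hence, $g_1(u)=\dots=g_c(u)=0$ implies $d_u=d$.
Take $f(u)=\sum_sd(s)R_u(s)$.
\qed
\end{proof}

\subsection{Full Proof of Theorem \ref{thm:alg}}\label{app:alg}
We use the following fact on cylindrical algebraic decomposition \cite[Ch.~11]{bpr}.
For a first-order formula over the reals with a fixed total number of variables, one can decide whether it has a solution, and compute a real algebraic solution if so, in time polynomial in the length of the formula and in the degrees and bit sizes of its polynomials.
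Two real algebraic numbers can be compared in polynomial time.

\begin{proof}
\emph{Tables.}
In (B) and (W), the tables of all expected rewards and costs can be computed in polynomial time by \cite[Thm.~5]{kb}.
In (M), we need the tables of $T_u$ and $R_u$.
For deterministic maps $\pi_1,\dots,\pi_N$, the number of joint observations with histograms $\bh^o$ that lead to the action histograms $\bh^a$ is a coefficient of
$\prod_k\prod_{i\in\mathfrak I_k}\sum_{o\in O_k}z_{k,o}\,z'_{k,\pi_i(o)}$.
This polynomial has a constant number of variables and can be expanded in polynomial time.
Weighting its coefficients with $\varOmega$ and with $T$ or $R$ gives the table entries.

\emph{Search.}
Let $D=D(J,c)$.
Enumerate the at most $(N+1)^{KD}$ ways of writing each $n_k$ as a sum of $D$ non-negative counts.
For each way, introduce one unknown distribution over $\varPi_k$ per count.
By \eqref{eq:gen}, every counted function becomes a polynomial of degree at most $N$ in at most $KDJ$ unknowns, which can be computed from its table in polynomial time.
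The statement that the unknowns form a feasible joint policy of utility $t$ is then a formula with a constant number of variables.
In (M), it includes the variables $d(s)$ and the equations \eqref{eq:flow}.
One universal block of quantifiers adds that no larger $t$ is attainable with these counts.
Solve each formula and return a solution with the largest $t$, or report infeasibility if there is none.
Correctness follows from Thm.~\ref{thm:few}.
\qed
\end{proof}

\subsection{Full Proof of Lemma \ref{lem:embed}}\label{app:embed}
\begin{proof}
Let $F,G_1,\dots,G_c$ be the tables.
For $c=0$, use the reward $F$.
Otherwise, put $G_0=-\sum_{r=1}^cG_r$, with counted function $g_0$, and let $\Gamma=1+\max_{0\le s\le c}\|G_s\|_\infty$.
Property~1 is immediate from the expression for $U$ in each case.

\emph{Setting (B).}
Use the costs $G_r+\Gamma$, each with budget $\Gamma$, and the reward $F+\lambda\Gamma\sum_{r=1}^cG_r$.
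Then $U=f+\lambda\Gamma\sum_{r=1}^cg_r$.
A feasible $u$ has $-\Gamma\le g_r\le0$, and hence $\Gamma g_r\le-g_r^2$.

\emph{Setting (W).}
Use the rewards $F+c^2\lambda\Gamma G_s$ for $s=0,\dots,c$, so that $U=f+c^2\lambda\Gamma\min_sg_s$.
Let $\nu=\max_s|g_s|$.
As the $g_s$ sum to zero, $\min_sg_s\le-\nu/c$.
Property~2 follows from $\|g\|^2\le c\Gamma\nu$.

\emph{Setting (M).}
Use the states $0,\dots,c$, the uniform prior, and
\[
T(s'\mid s,\bh)=\frac{1+G_{s'}(\bh)/\Gamma}{c+1},\qquad
R(s,\bh)=F(\bh)-\frac{(c+1)\Gamma\lambda}{\gamma}\,G_s(\bh).
\]
The values $T(\cdot\mid s,\bh)$ are positive and sum to one.
With a single observation, the actions in a step are independent of the current state.
The expected reward in step $0$ is $f(u)$.
In each later step, the state is $s$ with probability $(1+g_s(u)/\Gamma)/(c+1)$, so the expected reward is $f(u)-(\lambda/\gamma)\sum_{s=0}^cg_s(u)^2$.
The later steps have total weight $\gamma$, which gives $U=f-\lambda\sum_{s=0}^cg_s^2$.
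\qed
\end{proof}

\subsection{Full Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
Split the actions into groups $B_0,\dots,B_c$ of size at least $\lfloor J/(c+1)\rfloor$.
A \emph{transversal} $\varTheta$ contains exactly one action of each group.
There are at least $\lfloor J/(c+1)\rfloor^{c+1}$ and at most $N$ transversals.
Let $z_i=(u_i(B_r)-u_i(B_0))_{r=1}^c$, and define the counted functions
\[
g=\sum_iz_i,\qquad
f=\sum_{i\ne j}\langle z_i,z_j\rangle-\sum_{\varTheta}\prod_i\bigl(1-u_i(\varTheta)\bigr).
\]
Apply Lemma~\ref{lem:embed} with $\lambda=1$.
Every feasible $u$ has
\[
U(u)\le f-\|g\|^2=-\sum_i\|z_i\|^2-\sum_{\varTheta}\prod_i\bigl(1-u_i(\varTheta)\bigr)\le0 .
\]
If every agent is uniform on some transversal and all transversals are used, then $g=0$ and $U=f=0$.
So an optimal $u$ has $z_i=0$ for all $i$, and for each $\varTheta$ it has an agent with $u_i(\varTheta)=1$.
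That agent is uniform on $\varTheta$.
Different transversals thus require different policies.
\qed
\end{proof}

\subsection{Full Proof of Lemma \ref{lem:parabola}}\label{app:parabola}
\begin{proof}
Write $X=\sum_ix_i$, $Y=\sum_iy_i$, $Z=\sum_ix_i^2$, and $\zeta_i=y_i-x_i^2$.
Let $\sum^*$ denote a sum over ordered tuples of pairwise distinct agents.
All such sums below are counted functions.

\emph{Constraints.}
Put
\[
g_1=X,\qquad g_2=Y-\mu,\qquad g_3=-{\sum}^*x_ix_j-\mu=Z-X^2-\mu .
\]

\emph{Distance from the parabola.}
Inclusion and exclusion give
\begin{align*}
{\sum}^*y_iy_j&=Y^2-\textstyle\sum_iy_i^2,\\
{\sum}^*x_ix_jy_k&=X^2Y-ZY-2X\textstyle\sum_ix_iy_i+2\sum_ix_i^2y_i,\\
{\sum}^*x_ix_jx_kx_l&=X^4-6X^2Z+3Z^2+8X\textstyle\sum_ix_i^3-6\sum_ix_i^4 .
\end{align*}
The counted function
$\varphi=\sum^*y_iy_j+\sum^*x_ix_jy_k+\frac16\sum^*x_ix_jx_kx_l-\frac12\mu^2$
therefore satisfies
\begin{equation}\label{eq:phi}
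\begin{split}
\varphi+\sum_i\zeta_i^2={}&Y(Y-Z)+\tfrac12(Z^2-\mu^2)\\
&+X\Bigl(XY-XZ+\tfrac16X^3-2\sum_ix_iy_i+\tfrac43\sum_ix_i^3\Bigr).
\end{split}
\end{equation}
The numbers $|X|$, $|Y|$, $Z$, and $\mu$ are at most $N$, and both $|Z-\mu|$ and $|Y-Z|$ are at most $N\|g\|_1$.
The last bracket is at most $6N^3$ in absolute value.
Hence,
\begin{equation}\label{eq:phibound}
\Bigl|\varphi+\sum\nolimits_i\zeta_i^2\Bigr|\le8N^3\|g\|_1 .
\end{equation}

\emph{The quadratic form.}
Let $\Lambda_l\otimes\Lambda_l$ be the linear functional that maps $\xi^j\eta^k$ to $\Lambda_l(\xi^j)\Lambda_l(\xi^k)$, and put $\psi(u)=\sum_l(\Lambda_l\otimes\Lambda_l)(P_u)$.
This function is counted, and it equals $E(x)$ if all $\zeta_i$ vanish.
Let $B$ be one plus the largest absolute entry of its table.
By \eqref{eq:coord}, replacing $y_i$ with $x_i^2$ moves $u_i$ to a valid policy at $\ell_1$-distance $|\zeta_i|$, which changes $\psi$ by at most $B|\zeta_i|$.
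Doing so for one agent after the other yields
\begin{equation}\label{eq:psibound}
|\psi(u)-E(x)|\le B\sum\nolimits_i|\zeta_i| .
\end{equation}

\emph{Objective.}
Put $\lambda_1=NB^2/(2\varepsilon)$, $C=8N^3\lambda_1$, $\lambda=3C^2/(2\varepsilon)$, and $f=\lambda_1\varphi-\psi$.
Under the assumptions of property~1, we have $g=0$, $\varphi=0$, and $\psi=E(x)$, as required.
For arbitrary $u$, \eqref{eq:phibound} and \eqref{eq:psibound} give
\begin{align*}
f-\lambda\|g\|^2
&\le-E(x)+\sum_{i=1}^N\bigl(B|\zeta_i|-\lambda_1\zeta_i^2\bigr)+\sum_{r=1}^3\bigl(C|g_r|-\lambda g_r^2\bigr)\\
&\le-E(x)+\frac{NB^2}{4\lambda_1}+\frac{3C^2}{4\lambda}=-E(x)+\varepsilon .
\end{align*}
Each table has $\binom{N+2}{2}$ entries.
Each entry is found in polynomial time by evaluating the formulas above at one deterministic joint policy.
\qed
\end{proof}

\subsection{Full Proof of Theorem \ref{thm:distinct}}\label{app:distinct}
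In this proof and the next, we feed the output of Lemma~\ref{lem:parabola} into Lemma~\ref{lem:embed}.
For $c>3$, we add constraints that are identically zero.
For $J>3$, we add copies of the action $0$.
The resulting simple problem has two properties.
\begin{itemize}
\item[(P1)] For every $x\in[-1,1]^N$ with $\sum_ix_i=0$ and $\sum_ix_i^2=\mu$, some feasible joint policy has utility $-E(x)$.
\item[(P2)] Every feasible joint policy, with mean actions $x$, has utility at most $-E(x)+\varepsilon$.
\end{itemize}

\begin{proof}
Let $t_j=(2j-N-1)/(2N)$ for $j=1,\dots,N$.
Choose $\mu=\sum_jt_j^2$, $\varepsilon=(3N)^{-2N}$, and $E(x)=\sum_jQ_x(t_j)^2$.
By (P1) with $x=t$, the optimal utility is at least $0$.
By (P2), every optimal joint policy has $E(x)\le\varepsilon$, so $\prod_i|t_j-x_i|\le(3N)^{-N}$ for every $j$.
Each $t_j$ thus has some $x_i$ within distance $1/(3N)$.
The $t_j$ are $1/N$ apart, so these $N$ neighbourhoods are disjoint, and the $x_i$ are pairwise different.
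\qed
\end{proof}

\subsection{Full Proof of Theorem \ref{thm:hard}}\label{app:hard}
\begin{proof}
\textsc{Partition} asks whether given positive integers can be signed such that they sum to zero, and it is NP-hard \cite{karp}.
Insert three zeros after each integer to obtain an equivalent instance $w_1,\dots,w_q$, where $4$ divides $q$.
Put
\[
\omega=\sum_jw_j,\qquad\kappa=\frac1{12q\omega},\qquad\delta=\kappa^5,\qquad t_j=\frac{2j-q-1}{2q}\quad(1\le j\le q).
\]
Then $q\kappa\le1/12$ and $\kappa\le\omega\kappa\le1/48$.
The $t_j$ lie in $[-1/2,1/2]$, sum to zero, and are $1/q$ apart.

\emph{Construction.}
Let $N=2q$, $W(\xi)=\prod_j(\xi-t_j)$, and $W_j=W/(\xi-t_j)$.
A polynomial $Q$ of degree at most $N$, with coefficient $\ell$ at $\xi^N$, has the partial fraction expansion
\begin{equation}\label{eq:pf}
\frac{Q(\xi)}{W(\xi)^2}=\ell+\sum_{j=1}^q\Bigl(\frac{-2\delta\alpha_j}{\xi-t_j}+\frac{\delta^2\beta_j}{(\xi-t_j)^2}\Bigr),
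\end{equation}
where $\delta^2\beta_j=(Q/W_j^2)(t_j)$ and $-2\delta\alpha_j=(Q/W_j^2)'(t_j)$.
So $\ell$, $\alpha_j$, and $\beta_j$ are rational linear functionals of $Q$ that can be computed in polynomial time.
For $Q=Q_x$, we have $\ell=1$.
Choose $\mu=2\sum_jt_j^2+2q\delta^2\le N$, $\varepsilon=\kappa/2$, and
\[
E=\sum_j\alpha_j^2+\Bigl(\sum_jw_j\alpha_j\Bigr)^2+\frac{q^2}{\kappa^2}\sum_j(\beta_j-\ell)^2 .
\]
We claim that a utility of at least $-q-\kappa/4$ is attainable if and only if $\sum_jw_j\sigma_j=0$ for some $\sigma\in\{\pm1\}^q$.

\emph{From signs to policies.}
Let $\sigma$ be a solution.
The signs of the zeros are free, so we may assume that each block of four has the pattern $\pm(1,-1,-1,1)$.
Then $\sum_j\sigma_j=\sum_j\sigma_jt_j=0$.
Let $x$ contain each number $t_j+\delta\sigma_j$ twice.
This $x$ meets the conditions of (P1).
Moreover,
\[
\frac{Q_x}{W_j^2}=(\xi-t_j-\delta\sigma_j)^2\rho_j(\xi),\qquad
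\rho_j(\xi)=\prod_{l\ne j}\Bigl(1-\frac{\delta\sigma_l}{\xi-t_l}\Bigr)^2,
\]
so $\beta_j=\rho_j(t_j)$ and $\alpha_j=\sigma_j\rho_j(t_j)-\delta\rho_j'(t_j)/2$.
We have $|\rho_j(t_j)-1|\le(1+q\delta)^{2q}-1\le4q^2\delta$.
The logarithmic derivative of $\rho_j$ at $t_j$ is at most $4q^3\delta$ in absolute value, so $|\rho_j'(t_j)|\le8q^3\delta$.
Hence, $|\alpha_j-\sigma_j|$ and $|\beta_j-1|$ are at most $8q^2\delta\le\kappa^3$, and
\[
E(x)\le q+3q\kappa^3+\omega^2\kappa^6+q^3\kappa^4\le q+\kappa/4 .
\]
By (P1), the required utility is attained.

\emph{From policies to signs.}
Let a feasible joint policy have utility at least $-q-\kappa/4$.
By (P2), $E(x)\le q+\kappa\le q^2$.
Thus, $|\alpha_j|\le q$ and $|\beta_j-1|\le\kappa$ for all $j$.

We show that $\alpha_j^2\ge\beta_j-\kappa$.
Substitute $\xi=t_j+\delta z$ in \eqref{eq:pf} and multiply by $z^2$:
\[
H(z):=\frac{z^2\,Q_x(t_j+\delta z)}{W(t_j+\delta z)^2}=z^2-2\alpha_jz+\beta_j+z^2r(z),
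\]
where $r$ collects the terms of \eqref{eq:pf} with indices $l\ne j$.
For complex $|z|\le2$, we have $|\xi-t_l|\ge1/(2q)$.
So $r$ is holomorphic there, $|r(z)|\le q(4q^2\delta+8q^2\delta^2)\le12q^3\delta$, and $|z^2r(z)|\le48q^3\delta<\kappa$.

Suppose that $\beta_j-\alpha_j^2>\kappa$.
Then $z^2-2\alpha_jz+\beta_j=(z-z_0)(z-\bar z_0)$ with $\operatorname{Im}z_0>\sqrt\kappa$ and $|z_0|^2=\beta_j\le1+\kappa$.
The closed disc of radius $\sqrt\kappa$ around $z_0$ lies in the upper half-plane and within $|z|\le2$.
On its boundary, the quadratic exceeds $\kappa$ in absolute value.
By Rouch\'e's theorem, $H$ has a zero in the disc.
Then $Q_x$ has a non-real root, although its roots are the real numbers $x_i$.

Consequently, $\alpha_j^2\ge\beta_j-\kappa\ge1-2\kappa$ for all $j$.
Together with $E(x)\le q+\kappa$, this gives
\[
\alpha_j^2\le1+2q\kappa,\qquad\Bigl(\sum\nolimits_jw_j\alpha_j\Bigr)^2\le3q\kappa\le\tfrac14 .
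\]
Let $\sigma_j$ be the sign of $\alpha_j$.
Then $|\alpha_j-\sigma_j|\le|\alpha_j^2-1|\le2q\kappa$, so
\[
\Bigl|\sum\nolimits_jw_j\sigma_j\Bigr|\le\tfrac12+2q\kappa\omega=\tfrac23 .
\]
The sum is an integer and therefore zero.
\qed
\end{proof}

\section{DecTiger Example}
Consider an $N$-agent version of DecTiger \cite{nair} in setting (M).
Each agent listens or opens one of two doors, and it hears the tiger on the left or on the right.
If all agents listen, the tiger stays, and the next joint observation follows any symmetric distribution that depends on its position.
Otherwise, and at the start, the tiger is placed uniformly at random and the next observations are uniform noise.
Rewards may depend on the position and the action counts in any way.

Three states describe this model with a sensor that does not depend on the actions: \emph{left}, \emph{right}, and \emph{just placed}.
In the last state, the actions are independent of the position.
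Its reward is therefore the average over both positions, and if all agents listen, it leads to \emph{left} or \emph{right} with probability $1/2$ each.
Thus, $c=2$ and $J=3^2=9$.
By Thms.~\ref{thm:few} and \ref{thm:alg}, a memoryless team of any size has an optimal joint policy with at most $D(9,2)=9+72+84=165$ different policies, and one can be computed in polynomial time.

\end{document}
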